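\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\swift}{\textsc{Swift}}
\newcommand{\stride}{\textsc{Stride}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\quad}

\title{\stride: Straggler-Independent Wait-Free Decentralized\\ Learning without Bounded Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
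\maketitle

\begin{abstract}
In wait-free decentralized Federated Learning (FL), one client at a time, drawn with probability $p_i$, reads its neighbors' latest models and overwrites only its own. The \swift{} algorithm has an $\mathcal O(1/\sqrt T)$ guarantee in this model, but the constant is exponential in the number of clients $n$, grows with data heterogeneity, and diverges as $\min_ip_i\to0$. We remove all three dependences from the leading term. On smooth non-convex objectives, our algorithm \stride{} attains the optimal leading term $\sqrt{L\Delta\sigma^2/(MT)}$, with an absolute constant, for every fixed connected network and every $p$. Heterogeneity enters only through its value at the initial point. With Metropolis weights, the lower-order terms remain polynomial in $n$ however slow the slowest clients are, provided that they are not needed as relays between much faster ones. The same analysis sharpens the guarantee of \swift{} itself. We also prove that \swift{} cannot match \stride: with slow clients its original output fails to converge within the horizon, and a reweighted output still loses a factor of order $\sqrt n$.
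\end{abstract}

\section{Introduction}
Decentralized FL trains a shared model through exchanges between neighboring clients. If the exchanges are synchronized, the slowest client sets the pace. \citet{swift} proposed \swift{} to avoid this. A client that finishes a gradient averages with whatever its neighbors last sent, and then continues. For objectives with smoothness $L$, initial gap $\Delta$, gradient variance $\sigma^2$ and heterogeneity $\zeta^2$, their main theorem bounds the average squared gradient norm after $T$ iterations with batch size $M$. Its leading term is of order
\begin{equation}\label{eq:old}
\big(1+\rho_\nu(\sigma^2+\sqrt M\zeta^2)\big)\sqrt{\frac{L\Delta}{MT}},\qquad\text{where}\quad\rho_\nu\ge\max\Big\{n^n,\frac1{16p_{\min}^2}\Big\}.
\end{equation}
The estimate of their network constant $\rho_\nu$ is verified in Appendix~\ref{app:prop}.

Although no client waits, this guarantee is still governed by the slowest client. Lowering the influence of a straggler, which is the remedy suggested for \swift, makes the bound worse. Later analyses improve \eqref{eq:old} in several ways, but with heterogeneous data they also depend on the slowest client (Table~\ref{tab}).

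We show that this dependence can be removed together with the assumption of bounded heterogeneity. Our algorithm performs \textbf{STR}aggler-\textbf{I}ndependent \textbf{DE}centralized tracking (\stride). Our \textbf{\emph{main contributions}} are the following.
\begin{itemize}
\item[$\rhd$] \textbf{(1)} A wait-free algorithm with the optimal leading term, no global heterogeneity bound, and no explicit dependence on $p_{\min}$ in any term (Theorem~\ref{thm:main}).
\item[$\rhd$] \textbf{(2)} A new guarantee for unmodified \swift, whose leading term is free of $\rho_\nu$ and $\zeta$ (Theorem~\ref{thm:swift}).
\item[$\rhd$] \textbf{(3)} A variant of \stride{} with local steps, which has the same leading term at any communication frequency (Corollary~\ref{cor:local}).
\item[$\rhd$] \textbf{(4)} Lower bounds that separate \swift{} from \stride{} and show that a term in the initial heterogeneity is unavoidable (Theorem~\ref{thm:lower}).
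\end{itemize}

\section{Related Works}
\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{llll}
\toprule
Algorithm & Leading term & Heterogeneity bound & Slowest client enters\\
\midrule
D-SGD \citep{takezawa} & $\sqrt{L\Delta\sigma^2/(MT)}$ & at every point & in every round\\
\swift{} \citep{swift} & Equation \eqref{eq:old} & at every point & through $\rho_\nu$\\
AGRAF SGD \citep{even} & $\sqrt{L\Delta(\sigma^2/M+\zeta^2)/T}$ & at every point & through the mixing rate\\
ADSGD \citep{zhou} & $T^{-1/3}$ & none (each $f_i$ bounded below) & through a delay bound\\
\midrule
\swift{} (Theorem~\ref{thm:swift}) & $np_{\max}\sqrt{L\Delta\sigma^2/(MT)}$ & at every point & only as a relay\\
\textbf{\stride{}} (Theorem~\ref{thm:main}) & $\sqrt{L\Delta\sigma^2/(MT)}$ & at $x^0$ only & only as a relay\\
\bottomrule
\end{tabular}}
\caption{Non-convex guarantees with heterogeneous data. Here $T$ counts mini-batches over all clients. Proposition~\ref{prop:net} makes ``only as a relay'' precise.}\label{tab}
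\end{table}

\head{Asynchronous Learning.}
\citet{even} analyze a broad class of asynchronous decentralized methods. With sampled clients, their leading term contains $\zeta^2$. Their other terms contain the inverse mixing rate of the random communication matrices, which for \swift's matrices is at least of order $1/p_{\min}$. \citet{zhou} study the same one-sided update as \swift{} and allow message delays, which we do not. They obtain a $T^{-1/3}$ rate under bounded delays. Their view of the update as block coordinate descent on a penalized objective, which builds on \citet{zeng}, motivated our potential function.

\head{Stragglers.}
\citet{tyurin} give time-optimal and nearly time-optimal methods based on spanning trees. These ignore stragglers when the data are identical. For heterogeneous data with equal weights, their lower bound shows that the slowest client must matter. In the objective of \swift, a client's weight equals its speed, so that lower bound does not apply. With a central server, \citet{mahran} analyze this speed-weighted objective and also introduce client-specific step-sizes. They assume bounded heterogeneity, and their lower-order terms scale with the longest computation time.

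\head{Gradient Tracking.}
Tracking removes heterogeneity assumptions in synchronous networks \citep{next,diging}. Asynchronous versions use push-sum and bounded delays \citep{tian,kungurtsev}. \stride{} uses an integrated form of tracking, close to the proportional-integral method of \citet{wang}, whose robustness was studied by \citet{bin}. Tracking itself is not new. Our contribution is its speed-balanced, one-sided form and the resulting guarantee.

\head{Network Dependence.}
\citet{takezawa} show that the noise term of synchronous decentralized SGD (D-SGD) depends on a sum over the spectrum rather than on the spectral gap alone. We obtain a sum of the same type for one-sided updates. \citet{vogels} use a damped linear noise process to study topology, and we subtract a process of that kind from the iterates. Accelerated synchronous methods \citep{lu} depend on the spectral gap more mildly than we do.

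\section{Problem Formulation}
\head{Decentralized FL.}
Clients $1,\dots,n$, with $n\ge2$, lie on a fixed connected graph and minimize
\[
f(x)=\sum_{i=1}^np_if_i(x),\qquad f_i(x)=\E_{\xi\sim\mathcal D_i}\ell(x,\xi),\qquad p_i>0,\quad\sum_ip_i=1,
\]
over $x\in\R^d$. At iteration $t$, the active client $i_t$ is drawn independently from $p$. Thus $p_i$ is both the influence and the speed of client $i$, as in \citet{swift}. We stack local vectors as the rows of an $n\times d$ matrix and write
\[
\ip XY_p=\sum_ip_i\ip{X_i}{Y_i},\qquad\norm X_p^2=\ip XX_p,\qquad\norm X_1=\sum_ip_i\norm{X_i}.
\]
The weighted mean is $\hat x=\sum_ip_iX_i$ and the uniform mean is $\bar x=\frac1n\sum_iX_i$. With $\Pi=\one p^\top$, every row of $\Pi X$ equals $\hat x$.

\head{Inter-Client Communication.}
The weights form an irreducible row-stochastic matrix $P$ supported on the graph, with $p_iP_{ij}=p_jP_{ji}$. This is the symmetry condition of \swift, whose coefficient $w_{j,i}$ is our $P_{ij}$. Put $\Lambda=I-P$. When it communicates at every activation, \swift{} updates the active client $i$ by
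\begin{equation}\label{eq:swift}
x_i\leftarrow x_i-(\Lambda X)_i-\gamma g,
\end{equation}
where $g$ is a mini-batch gradient at $x_i$. Throughout, \swift{} refers to \eqref{eq:swift}.

\head{Network Constants.}
The matrix $\Lambda$ is self-adjoint for $\ip\cdot\cdot_p$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$. Let $Z$ be its inverse on mean-zero vectors, so that $Z\Lambda=\Lambda Z=I-\Pi$ and $Z\Pi=\Pi Z=0$. For a parameter $q\ge1$, define the \emph{relaxation factors}
\begin{equation}\label{eq:alpha}
\alpha_i=\min\{1,1/(qp_i)\}.
\end{equation}
\swift{} corresponds to $q=1$, and \stride{} uses $q=n$. Our bounds involve
\[
\delta=\lambda_2,\qquad K=\tr Z=\sum_{k\ge2}\frac1{\lambda_k},\qquad\tau=\text{the operator norm of $Z$ in the norm }\Big(\sum_i\alpha_ip_i^2\norm{X_i}^2\Big)^{1/2}.
\]
The number $K$ is Kemeny's constant of $P$ \citep{kemeny}. These constants measure mixing per step of the chain $P$, and they do not count the time spent waiting for a client to become active.

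\begin{proposition}[Size of the Network Constants]\label{prop:net}
\leavevmode
\begin{enumerate}
\item[(a)] For every $q$, we have $\frac12\le\frac1\delta\le K\le\frac n\delta$ and $\frac1\delta\le\tau\le3\sqrt nK$. If $p$ is uniform, then $\tau=1/\delta$.
\item[(b)] On the complete graph, let $\Lambda=\omega(I-\Pi)$ with $\omega\in[\frac12,1]$, and let $q\ge n$. Then $\delta\ge\frac12$, $K\le2n$ and $\tau\le5$ for every $p$.
\item[(c)] On a graph of maximum degree $d_{\max}$, use the Metropolis weights $P_{ij}=\min\{1,p_j/p_i\}/(d_{\max}+1)$ on the edges. Suppose any two clients $i,j$ are joined by a path of at most $l$ edges on which every client has speed at least $\min\{p_i,p_j\}/r$. Then $K\le rl(d_{\max}+1)n$.
\end{enumerate}
\end{proposition}

For example, take a connected core of clients with comparable speeds, and attach arbitrarily slow clients to it. Then $r=\mathcal O(1)$, and $1/\delta$, $K$ and $\tau$ are bounded by a polynomial in $n$ that does not involve $p_{\min}$.

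\section{Straggler-Independent Decentralized Tracking (\stride)}
\head{A \stride{} Overview.}
Client $i$ stores a model $x_i$ and an auxiliary vector $a_i$, both initialized at the common point $x^0$. Let $q=n$ and $c=1/32$. When client $i$ becomes active, it performs the following steps.

\smallskip\noindent
\textbf{(1)} Compute $g=\frac1M\sum_{k=1}^M\nabla\ell(x_i,\xi_k)$ from fresh local samples.\\
\textbf{(2)} Read the latest pairs $(a_j,x_j)$ of its neighbors.\\
\textbf{(3)} Update both vectors simultaneously:
\begin{equation}\label{eq:alg}
a_i\leftarrow a_i-\alpha_i\big[(\Lambda A)_i+\gamma g\big],\qquad
x_i\leftarrow x_i-\alpha_i\big[(\Lambda A)_i+c(\Lambda X)_i+\gamma g\big].
\end{equation}
\textbf{(4)} Broadcast $(a_i,x_i)$ to its neighbors.

\head{Wait-Free Tracking.}
Only the active client changes its state. Setting $c=0$ and $q=1$ gives $A=X$ and recovers \swift. For $c>0$, the vector $(\Lambda A)_i$ learns to cancel the difference between the local and global gradients. The identity $\sum_ip_i(\Lambda A)_i=0$ holds for every $A$, so one-sided updates cannot bias this correction.

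\head{Balancing the Speeds.}
The factor $\alpha_i$ damps the clients that are faster than average, so that $p_i\alpha_i\le1/n$. It multiplies the averaging and the gradient alike, and therefore leaves the objective unchanged.

\head{Local Steps.}
To communicate less often, fix an integer $s\ge0$ and take $q=n(s+1)$. We use a device similar to elastic averaging \citep{zhang}. Each client keeps a private pair $(a_i,x_i)$ and a public pair $(a_i',x_i')$, all initialized at $x^0$. With probability $\alpha_i/2$, an active client performs the simultaneous updates
\[
a_i'\leftarrow a_i'-u,\qquad x_i'\leftarrow x_i'-u-\tfrac c2\big(x_i'-x_i+(\Lambda X')_i\big),\qquad\text{where }u=\tfrac12\big(a_i'-a_i+(\Lambda A')_i\big),
\]
and broadcasts its public pair. Otherwise it computes $g$ at $x_i$ and, without communicating, sets
\[
a_i\leftarrow a_i-\tfrac{\alpha_i}{2-\alpha_i}u,\qquad x_i\leftarrow x_i-\tfrac{\alpha_i}{2-\alpha_i}\big(u+\tfrac c2(x_i-x_i')\big),\qquad\text{where }u=\tfrac12(a_i-a_i')+2\gamma g.
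\]

\section{\stride{} Theoretical Analysis}
\head{Overview of the Results.}
We bound stationarity and disagreement together, through
\[
\G^t=\norm{\nabla f(\hat x^t)}^2+L^2\Big(\sum_ip_i\norm{x_i^t-\hat x^t}\Big)^2.
\]
This also controls the clients' own models, since $(\sum_ip_i\norm{\nabla f(x_i^t)})^2\le2\G^t$. The symbols $C$, $c_0$ and $c_1$ denote positive absolute constants, and $C$ may change from line to line.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, and $f(x^0)-\inf f\le\Delta$ with $\Delta>0$.
\end{assumption}
\begin{assumption}[Stochastic gradients]\label{as:noise}
For all $i$ and $x$, $\nabla\ell(x,\xi)$ with $\xi\sim\mathcal D_i$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$. Samples are drawn independently of each other and of the activations.
\end{assumption}
\begin{assumption}[Bounded heterogeneity, used for \swift{} only]\label{as:het}
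$\sum_ip_i\norm{\nabla f_i(x)-\nabla f(x)}^2\le\zeta^2$ for all $x$.
\end{assumption}
We write $\zeta_0^2$ for a bound on the same sum at the single point $x^0$. Such a bound always exists.

Our first result controls the response of the network to gradient noise. Let $\eta^t=g-\nabla f_{i_t}(x_{i_t}^t)$, and let $\sigma_i^2$ bound its conditional variance when $i_t=i$. Under Assumption~\ref{as:noise} we may take $\sigma_i^2=\sigma^2/M$.

\begin{lemma}[Noise Bound for Every Activation Sequence]\label{lem:noise}
Let $\alpha_i,\varphi\in(0,1]$, $\kappa\in(0,\frac12]$ and $v=\max_ip_i\alpha_i\sigma_i^2$. Start from $U^0=0$, and at iteration $t$ update row $i=i_t$ by
\begin{equation}\label{eq:U}
U_i\leftarrow U_i-\alpha_i\big[\varphi(\Lambda U)_i+\kappa U_i+\gamma\eta^t\big].
\end{equation}
Then, conditionally on any activation sequence and for every $t$,
\[
\E\norm{\Pi U^t}_p^2\le2\gamma^2v/\kappa,\qquad\E\norm{U^t-\Pi U^t}_p^2\le2\gamma^2vK/\varphi.
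\]
\end{lemma}
\noindent\textbf{Remark.} The update \eqref{eq:U} has the form of a relaxed Gibbs step for a Gaussian field \citep{adler}. The covariance of that field dominates the covariance of $U^t$ at all times. No mixing of the random matrices is needed, so rarely active clients cause no loss.

\begin{theorem}[Convergence Rate of \stride]\label{thm:main}
Under Assumptions~\ref{as:smooth} and~\ref{as:noise}, for every $p$, every $T\ge1$ and every $0<\gamma\le c_0/(L\tau)$, \stride{} satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\G^t\le C\Big[\frac{n\Delta}{\gamma T}+\frac{n\zeta_0^2}{\delta T}+\frac{\gamma L\sigma^2}{nM}(1+\gamma LK)\Big].
\end{equation}
With $\gamma=\min\big\{\frac{c_0}{L\tau},\big(\frac{n^2M\Delta}{L\sigma^2T}\big)^{1/2},\big(\frac{n^2M\Delta}{L^2K\sigma^2T}\big)^{1/3}\big\}$, this gives
\begin{equation}\label{eq:tuned}
\frac1T\sum_{t=0}^{T-1}\E\G^t\le C\Big[\sqrt{\frac{L\Delta\sigma^2}{MT}}+\Big(\frac{nKL^2\Delta^2\sigma^2}{MT^2}\Big)^{1/3}+\frac{n\tau L\Delta}T+\frac{n\zeta_0^2}{\delta T}\Big].
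\end{equation}
\end{theorem}

\head{Convergence Rate Remarks.}
\textbf{(1)} The leading term is optimal. For $\epsilon$ below a small multiple of $\sqrt{L\Delta}$, any algorithm needs $\Omega(L\Delta\sigma^2/\epsilon^4)$ stochastic gradients to reach $\E\norm{\nabla f}\le\epsilon$ on some high-dimensional $L$-smooth function \citep{arjevani}. We use $MT$ of them.
\textbf{(2)} In the settings of Proposition~\ref{prop:net}(b) and (c), the whole bound is uniform as $p_{\min}\to0$ (with $r$ fixed). It remains informative even if some clients are never active during the run.
\textbf{(3)} The step-size does not depend on heterogeneity. With exact gradients the rate is $\mathcal O(1/T)$.

\begin{theorem}[Convergence Rate of \swift]\label{thm:swift}
Let $\chi=np_{\max}$ and $q=1$. Under Assumptions~\ref{as:smooth}--\ref{as:het}, for every $T\ge1$ there is a step-size for which \swift{} satisfies
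\[
\frac1T\sum_{t=0}^{T-1}\E\G^t\le C\Big[\chi\sqrt{\frac{L\Delta\sigma^2}{MT}}+\Big(\frac{L^2\Delta^2}{T^2}\Big(\frac{\chi^2nK\sigma^2}M+\frac{\chi n^2\zeta^2}{\delta^2}\Big)\Big)^{1/3}+\frac{n\chi\tau L\Delta}T+\frac{n\zeta_0^2}{\delta T}\Big].
\]
For a fixed problem with $\sigma>0$, the uniform average satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(\bar x^t)}^2\le C\chi\sqrt{\frac{L\Delta\sigma^2}{MT}}+\mathcal O(T^{-2/3}),
\]
where only the last term may depend on $p_{\min}$.
\end{theorem}
The second statement concerns the same algorithm and output as \eqref{eq:old}. It replaces an exponential factor by $\chi\le n$ and removes $\zeta$ from the leading term.

\begin{corollary}[Uniform Client Influence]\label{cor:unif}
If $p_i=1/n$ for all $i$ and $T=nk$, the right side of \eqref{eq:tuned} equals
\[
C\Big[\sqrt{\frac{L\Delta\sigma^2}{nMk}}+\Big(\frac Kn\cdot\frac{L^2\Delta^2\sigma^2}{Mk^2}\Big)^{1/3}+\frac{L\Delta+\zeta_0^2}{\delta k}\Big].
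\]
\end{corollary}
This follows from $\tau=1/\delta$. It has the form of the bound of \citet{takezawa} for $k$ synchronous rounds of D-SGD, with their heterogeneity term of order $k^{-2/3}$ replaced by $\zeta_0^2/(\delta k)$.

\begin{corollary}[Local Steps]\label{cor:local}
For the variant with local steps, Theorem~\ref{thm:main} holds for the private models with $n$ replaced by $q=n(s+1)$ and with other absolute constants. The expected number of broadcast vectors is at most $T/(s+1)$.
\end{corollary}
The leading term is therefore independent of $s$, and the communication volume matches that of sending one model every $s+1$ steps.

\section{Lower Bounds}
The following result shows that the changes to \swift{} address real obstacles. It already holds on the complete graph in dimension one.

\begin{theorem}[Effect of Stragglers]\label{thm:lower}
Let $T\ge n\ge2$, let $p_i=1/(4T)$ for $i\ge2$, and let $\Lambda=\omega(I-\Pi)$ with $\omega\in[\frac12,1]$. Fix $L,\Delta,\sigma,\zeta_0>0$. In each case below, the stated instance satisfies Assumptions~\ref{as:smooth} and~\ref{as:noise}.
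\begin{enumerate}
\item[(a)] For \swift{} with $\gamma\le1/(2L)$, there is a noiseless instance with identical clients on which $\E|f'(\bar x^t)|^2\ge L\Delta/8$ for all $t\le T$.
\item[(b)] For \swift{} with any $\gamma>0$, there is an instance with identical clients on which, for all $t\in[T/2,T]$,
\[
\E|f'(\hat x^t)|^2\ge\frac1{108}\min\Big\{L\Delta,\sqrt{\frac{nL\Delta\sigma^2}{MT}}\Big\}.
\]
\item[(c)] For any algorithm that accesses $f_i$ only when client $i$ is active, there is a noiseless instance with initial heterogeneity at most $\zeta_0^2$ on which the output $x$ after $T$ iterations has $\E|f'(x)|^2\ge\min\{L\Delta,\zeta_0^2/(8T)\}$.
\end{enumerate}
\end{theorem}

On this network with identical clients, \eqref{eq:tuned} is at most $C\sqrt{L\Delta\sigma^2/(MT)}$ once $T\ge n^4ML\Delta/\sigma^2$. Part (b) thus separates the two algorithms by a factor of order $\sqrt n$. Part (a) explains our use of the weighted mean. Part (c) shows that a bound uniform in $p$ must contain a term of order at least $\zeta_0^2/T$, unless it exceeds the trivial level $L\Delta$.

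\section{Conclusion}
Wait-free decentralized learning can attain the optimal leading term without bounded heterogeneity, and slow clients need affect the guarantee only when they serve as relays. Our results assume a fixed graph and independent activations. They do not cover the topology changes or the deterministic communication counters that \swift{} permits, and Corollary~\ref{cor:local} uses random communication times instead. We do not claim that the lower-order terms are optimal. For \swift{} itself, the worst-case leading factor over all $p$ lies between the orders $\sqrt n$ and $n$, and its exact value remains open.

\appendix
\begin{center}\bf\LARGE Supplementary Material\end{center}

\section{Additional Properties of the Network}\label{app:prop}
Let $D_p=\operatorname{diag}(p)$, and let $\e_i$ be the $i$-th unit vector.

\head{The Constant of \swift.}
The expected communication matrix of \eqref{eq:swift} is $I-D_p\Lambda$. Take $i$ with $p_i=p_{\min}$. The Rayleigh quotient of $D_p\Lambda$ at $\e_i-\one/n$ is at most $2p_{\min}$. Hence the parameter $\rho$ of \citet{swift} satisfies $\sqrt\rho\ge1-2p_{\min}$. Their parameter $\nu$ is at least $1-n^{-n}$, and their definition gives
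\[
\rho_\nu\ge\frac{\sqrt\rho}{2(1-\sqrt\rho)^2}+\frac{192}{1-\nu^2}.
\]
The second term is at least $96n^n$. The first is at least $1/(16p_{\min}^2)$ if $p_{\min}\le1/4$, and otherwise $1/(16p_{\min}^2)<1$. This proves the estimate in \eqref{eq:old}.

\begin{proof}[Proof of Proposition~\ref{prop:net}]
(a) The bounds on $K$ follow from its definition. The spectral radius of $Z$ is $1/\delta$, so $\tau\ge1/\delta$. For uniform $p$, the matrix $Z$ is symmetric and the norm is a multiple of the Euclidean one, so equality holds.

The column $z=Z\e_i$ satisfies $(\Lambda z)_j=-p_i<0$ for $j\ne i$. At a maximum of $z$ we have $(\Lambda z)_j\ge0$, so the maximum is at $i$. It is nonnegative because $p^\top z=0$. The rows of $Z$ sum to zero, and therefore
\[
\sum_i|Z_{ji}|=2\sum_i\max\{Z_{ji},0\}\le2\sum_iZ_{ii}=2K.
\]
Since $p_iZ_{ij}=p_jZ_{ji}$, this gives $\norm{ZX}_1\le2K\norm X_1$.

Write $|X|^2=\sum_ip_i\min\{p_i,1/q\}\norm{X_i}^2$ for the norm defining $\tau$. Then $|X|\le\min\{q^{-1/2}\norm X_p,\norm X_1\}$. Split $X=X^{\rm f}+X^{\rm s}$ into the rows with $p_i\ge1/q$ and the remaining rows. We have $q^{-1/2}\norm{X^{\rm f}}_p=|X^{\rm f}|$ and $\norm{X^{\rm s}}_1\le\sqrt n|X^{\rm s}|$. Thus
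\[
|ZX|\le|X^{\rm f}|/\delta+2\sqrt nK|X^{\rm s}|\le\sqrt{1+4n}\,K|X|\le3\sqrt nK|X|.
\]

(b) Here $Z=(I-\Pi)/\omega$, so $\delta=\omega$ and $K=(n-1)/\omega$. By Cauchy--Schwarz, $\norm{\hat x}^2\le|X|^2\sum_i1/\alpha_i\le(n+q)|X|^2$. Hence $|\Pi X|^2\le\norm{\hat x}^2/q\le2|X|^2$ and $\tau\le2(1+\sqrt2)\le5$.

(c) Let $\phi_k$ be orthonormal eigenvectors of $\Lambda$ for $\ip\cdot\cdot_p$, and define the effective resistance
\[
\mathcal R_{ij}=\sup_{z\text{ nonconstant}}\frac{(z_i-z_j)^2}{\ip z{\Lambda z}_p}=\sum_{k\ge2}\frac{(\phi_k(i)-\phi_k(j))^2}{\lambda_k}.
\]
Each $\phi_k$ with $k\ge2$ has variance one under $p$, so $K=\sum_{i<j}p_ip_j\mathcal R_{ij}$. Moreover,
\[
\ip z{\Lambda z}_p=\sum_{\text{edges }\{u,w\}}\frac{\min\{p_u,p_w\}}{d_{\max}+1}(z_u-z_w)^2.
\]
Cauchy--Schwarz along the given path yields $\mathcal R_{ij}\le rl(d_{\max}+1)/\min\{p_i,p_j\}$. The claim follows from $\sum_{i<j}\max\{p_i,p_j\}\le n$.
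\end{proof}

\section{Proof of the Main Theorem}\label{app:main}
We analyze a slightly more general process, which also covers \swift{} and local steps. Run \eqref{eq:alg} with arbitrary $\alpha_i\in(0,1]$ and noise variances $\sigma_i^2$. Let the active client be drawn independently with probabilities $\pi_i>0$, which may differ from $p_i$. Define
\[
\beta_i=\pi_i\alpha_i,\qquad m=\sum_i\frac{p_i}{\beta_i},\qquad\chi=m\max_i\beta_i\ge1,\qquad v=\max_ip_i\alpha_i\sigma_i^2,
\]
and
\[
\ip XY_*=m\sum_ip_i\beta_i\ip{X_i}{Y_i}.
\]
Let $\tau$ be the operator norm of $Z$ in $\norm\cdot_*$. This agrees with the earlier definition when $\pi=p$, and it always satisfies $\tau\ge1/\delta\ge1/2$.

\begin{proposition}\label{prop:master}
There are absolute constants $c_1\le1/4$ and $C$ such that the following holds whenever $\gamma L\tau\chi\le c_1$. Put
\[
\mathcal B=\frac{m\Delta}{\gamma T}+\frac{m\zeta_0^2}{\delta T}+\chi v\gamma L(1+\gamma LK).
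\]
\begin{enumerate}
\item[(i)] If $c=1/32$ and $\chi\le2$, then $\frac1T\sum_{t<T}\E\G^t\le C\mathcal B$.
\item[(ii)] If $c=0$ and Assumption~\ref{as:het} holds, then $\frac1T\sum_{t<T}\E\G^t\le C(\mathcal B+\chi\gamma^2L^2\zeta^2/\delta^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\kappa=\gamma L$, so that $\kappa\le2\kappa\tau\le1/2$. We omit time indices. A superscript $+$ denotes the next iterate, and $\E_t$ denotes expectation given the past. All iterates have finite second moments, because the gradients are Lipschitz. We use Lemmas~\ref{lem:norm} and~\ref{lem:energy} from Appendix~\ref{app:lemmas}.

\head{Removing the Noise.}
Let $U$ and $U'$ follow \eqref{eq:U} with $\varphi=1$ and $\varphi=c$ respectively, and put $N=(U-cU')/(1-c)$. When $c=0$, simply put $N=U$. The identity $\Lambda U+c\Lambda N=(\Lambda U-c^2\Lambda U')/(1-c)$ shows that the active row of $N$ is updated by
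\[
N_i\leftarrow N_i-\alpha_i\big[(\Lambda U)_i+c(\Lambda N)_i+\kappa N_i+\gamma\eta^t\big].
\]
Let $\mathcal N=\norm U_*+\norm N_*$. Lemmas~\ref{lem:noise} and~\ref{lem:norm} give, at every iteration,
\begin{equation}\label{eq:N}
\kappa^2\E\mathcal N^2\le C\gamma^2\chi v\kappa(1+\kappa K).
\end{equation}

Set $B=A-U$ and $Y=X-N$, and let $\hat y$ be the weighted mean of $Y$. Define the matrices
\begin{gather*}
G_j=\nabla f_j(\hat y),\qquad R=\Lambda B+\gamma G,\qquad S=\Lambda Y,\\
E_j=\gamma(\nabla f_j(x_j)-G_j)-\kappa U_j,\qquad E_j'=\gamma(\nabla f_j(x_j)-G_j)-\kappa N_j,\qquad Q=R+cS+E'.
\end{gather*}
All of them are determined by the past. The new noise $\eta^t$ cancels in the updates of $B$ and $Y$, whose active rows obey
\begin{equation}\label{eq:BY}
B_i^+=B_i-\alpha_i(R+E)_i,\qquad Y_i^+=Y_i-\alpha_iQ_i.
\end{equation}
Since $x_j-\hat y=(Y-\Pi Y)_j+N_j$, smoothness gives
\begin{equation}\label{eq:eps}
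\epsilon:=\norm E_*+\norm{E'}_*\le2\kappa\norm{Y-\Pi Y}_*+4\kappa\mathcal N.
\end{equation}

\head{The Potential.}
Let $\En(H)=\frac12\ip H{\Lambda H}_p\ge0$, and put $H_1=B+\gamma ZG$ and $H_2=H_1-Y$. Define
\[
\Psi=\gamma(f(\hat y)-\inf f)+\En(H_1)+\En(H_2)
\]
in case (i), and omit the last term in case (ii). Initially $B$ and $Y$ have identical rows $x^0$, so each energy equals $\frac{\gamma^2}2\ip G{ZG}_p$. Therefore
\begin{equation}\label{eq:init}
\Psi\ge0,\qquad\Psi^0\le\gamma\Delta+\gamma^2\zeta_0^2/\delta.
\end{equation}

Every row of $\Pi R$ equals $\gamma\nabla f(\hat y)$. With $J=R-\Pi R$, we thus have $\Lambda H_1=J$ and $\Lambda H_2=J-S$. By \eqref{eq:BY}, $\hat y^+=\hat y-p_i\alpha_iQ_i$. Smoothness of $f$ and Lemma~\ref{lem:norm} give
\begin{equation}\label{eq:d0}
m\gamma\,\E_t[f(\hat y^+)-f(\hat y)]\le-\ip{\Pi R}Q_*+\tfrac\kappa2\norm Q_*^2.
\end{equation}
Apply Lemma~\ref{lem:energy} to $H_1$ with $W=R+E$, and to $H_2$ with $W=E-E'-cS$. We obtain
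\begin{align}
m\E_t[\En(H_1^+)-\En(H_1)]&\le-\ip J{R+E}_*+\tfrac58\norm{R+E}_*^2\nonumber\\
&\quad+\kappa\tau\sqrt\chi\norm J_*\norm Q_*+\tfrac52\kappa^2\tau\norm Q_*^2,\label{eq:d1}\\
m\E_t[\En(H_2^+)-\En(H_2)]&\le\ip{J-S}{cS+E'-E}_*+\tfrac58\norm{cS+E'-E}_*^2\nonumber\\
&\quad+\kappa\tau\sqrt\chi\norm{J-S}_*\norm Q_*+\tfrac52\kappa^2\tau\norm Q_*^2.\label{eq:d2}
\end{align}

\head{Descent with Tracking.}
In case (i), put $\varrho^2=\norm R_*^2+\norm S_*^2$, and add \eqref{eq:d0}--\eqref{eq:d2}. The terms that contain none of $E$, $E'$ and $\kappa$ sum to
\[
-\tfrac38\norm R_*^2+c\ip{R-2\Pi R}S_*-c\big(1-\tfrac58c\big)\norm S_*^2.
\]
By Lemma~\ref{lem:norm}, $\norm{R-2\Pi R}_*\le(1+2\sqrt2)\norm R_*\le4\norm R_*$. Since $c=1/32$, the middle term is at most
\[
\tfrac18\norm R_*\norm S_*\le\tfrac14\norm R_*^2+\tfrac1{64}\norm S_*^2.
\]
The sum is therefore at most $-\frac18\norm R_*^2-\frac{123}{8192}\norm S_*^2\le-\frac1{70}\varrho^2$.

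The matrices $R$, $\Pi R$, $J$ and $S$ have norm at most $C\varrho$, and $\norm Q_*\le C(\varrho+\epsilon)$. Hence the remaining terms without $\kappa$ are at most $C\epsilon(\varrho+\epsilon)$. Those with $\kappa$ are at most $C\kappa\tau(\varrho+\epsilon)^2$. Also $Y-\Pi Y=ZS$. With $\mathcal D=0$, we have shown
\begin{align}
m\E_t[\Psi^+-\Psi]&\le-\tfrac1{70}\varrho^2+C\epsilon(\varrho+\epsilon)+C\kappa\tau\chi(\varrho+\epsilon)^2,\label{eq:step}\\
\norm{Y-\Pi Y}_*&\le\tau\varrho+\mathcal D.\label{eq:cons}
\end{align}

\head{Descent without Tracking.}
In case (ii), we have $B=Y$, $E=E'$ and $Q=R+E$. Put $\varrho=\norm R_*$. Adding \eqref{eq:d0} and \eqref{eq:d1}, and using $\norm J_*\le2\sqrt\chi\varrho$, gives
\[
m\E_t[\Psi^+-\Psi]\le-\tfrac38\varrho^2+\tfrac14\ip RE_*+\tfrac58\norm E_*^2+C\kappa\tau\chi(\varrho+\epsilon)^2.
\]
So \eqref{eq:step} holds again. Moreover, $Y-\Pi Y=Z\Lambda Y=ZR-\gamma ZG$ and
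\[
\norm{ZG}_*\le\sqrt\chi\norm{G-\Pi G}_p/\delta\le\sqrt\chi\zeta/\delta.
\]
Thus \eqref{eq:cons} holds with $\mathcal D=\gamma\sqrt\chi\zeta/\delta$.

\head{Finishing the Bound.}
In both cases, Young's inequality bounds the right side of \eqref{eq:step} by $-(\frac1{100}-Cc_1)\varrho^2+C\epsilon^2$. By \eqref{eq:eps} and \eqref{eq:cons},
\[
\epsilon^2\le8c_1^2\varrho^2+C\kappa^2(\mathcal N^2+\mathcal D^2).
\]
None of these constants $C$ depends on $c_1$. For a small enough absolute $c_1$, we conclude that
\[
m\E_t[\Psi^+-\Psi]\le-\tfrac1{200}\varrho^2+C\kappa^2(\mathcal N^2+\mathcal D^2).
\]
Take expectations, sum over $t$, and use \eqref{eq:N} and \eqref{eq:init}:
\begin{equation}\label{eq:sum}
\frac1T\sum_{t<T}\E(\varrho^t)^2\le C(\gamma^2\mathcal B+\kappa^2\mathcal D^2).
\end{equation}

For any point $z$, we have $\norm{\hat x-z}\le\sum_ip_i\norm{x_i-z}$. The triangle inequality and smoothness then give
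\begin{equation}\label{eq:anchor}
\G\le2\norm{\nabla f(z)}^2+6L^2\Big(\sum_ip_i\norm{x_i-z}\Big)^2.
\end{equation}
Take $z=\hat y$. Since $\gamma\norm{\nabla f(\hat y)}\le\norm R_1\le\varrho$, it follows from \eqref{eq:cons} that
\[
\gamma^2\G\le2\varrho^2+6\kappa^2(\tau\varrho+\mathcal D+\mathcal N)^2\le C\big(\varrho^2+\kappa^2\mathcal D^2+\kappa^2\mathcal N^2\big).
\]
Average over $t$, apply \eqref{eq:N} and \eqref{eq:sum}, and divide by $\gamma^2$. This proves both claims.
\end{proof}

To tune the step-size we use the following fact. If $\gamma=\min\{\gamma_0,(b_0/b_1)^{1/2},(b_0/b_2)^{1/3}\}$, where a zero denominator gives $+\infty$, then
\begin{equation}\label{eq:tune}
b_0/\gamma+b_1\gamma+b_2\gamma^2\le b_0/\gamma_0+2\sqrt{b_0b_1}+2(b_0^2b_2)^{1/3}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $\pi=p$ and $q=n$, we have $m=\sum_i\max\{1,np_i\}\le2n$ and $\beta_i\le1/n$. Hence $\chi\le2$ and $v\le\sigma^2/(nM)$. Proposition~\ref{prop:master}(i) gives \eqref{eq:main} with $c_0=c_1/2$. Then \eqref{eq:tuned} follows from \eqref{eq:tune} with $b_0=n\Delta/T$, $b_1=L\sigma^2/(nM)$ and $b_2=L^2K\sigma^2/(nM)$.
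\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:swift}]
With $\pi=p$ and $\alpha_i=1$, we have $m=n$, $\chi=np_{\max}$ and $v=\chi\sigma^2/(nM)$. Apply Proposition~\ref{prop:master}(ii) and \eqref{eq:tune} with
\[
\gamma_0=\frac{c_1}{L\tau\chi},\qquad b_0=\frac{n\Delta}T,\qquad b_1=\frac{\chi^2L\sigma^2}{nM},\qquad b_2=L^2\Big(\frac{\chi^2K\sigma^2}{nM}+\frac{\chi\zeta^2}{\delta^2}\Big).
\]
This proves the first claim. For the second, \eqref{eq:cons} gives
\[
np_{\min}\norm{\bar x-\hat x}\le\norm{X-\Pi X}_1\le\tau\varrho+\mathcal D+\norm{U-\Pi U}_p.
\]
For a fixed problem with $\sigma>0$, the step-size is of order $T^{-1/2}$. By \eqref{eq:sum} and Lemma~\ref{lem:noise}, the time-averaged second moment of the right side is $\mathcal O(\gamma^2)=\mathcal O(1/T)$. Smoothness of $f$ completes the proof.
\end{proof}

\section{Additional Lemmas}\label{app:lemmas}
We keep the notation of Appendix~\ref{app:main}.

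\begin{lemma}\label{lem:norm}
For all matrices $X$ and $Y$,
\[
\norm X_1\le\norm X_*\le\sqrt\chi\norm X_p,\qquad\norm{\Pi X}_*\le\sqrt\chi\norm X_*.
\]
If $i$ is drawn from $\pi$, then
\[
m\E[p_i\alpha_i\ip{X_i}{Y_i}]=\ip XY_*,\qquad m\E[p_i\alpha_i^2\norm{X_i}^2]\le\norm X_*^2,\qquad m\E[p_i\alpha_i\norm{X_i}]\le\sqrt\chi\norm X_*.
\]
\end{lemma}

\begin{lemma}\label{lem:energy}
Let $H$ and $W$ be determined by the past, and let $H^+=H-\alpha_i\e_iW_i+\gamma Z(G^+-G)$, where $i$ is the active client and $W_i$ is viewed as a row. Then
\[
m\E_t[\En(H^+)-\En(H)]\le-\ip{\Lambda H}W_*+\tfrac58\norm W_*^2+\kappa\tau\sqrt\chi\norm{\Lambda H}_*\norm Q_*+\tfrac52\kappa^2\tau\norm Q_*^2.
\]
\end{lemma}

\section{Lemma Proofs}
\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Condition on the activation sequence, and let $\Sigma^t_{jk}=\E\ip{U_j^t}{U_k^t}$. Put $\Omega=\varphi\Lambda+\kappa I$ and $F_i=I-\alpha_i\e_i\e_i^\top\Omega$. The new noise has conditional mean zero, so for $i=i_t$,
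\[
\Sigma^{t+1}\preceq F_i\Sigma^tF_i^\top+\gamma^2\alpha_i^2\sigma_i^2\e_i\e_i^\top.
\]
The matrix $\Gamma=(D_p\Omega)^{-1}$ is symmetric and positive definite, and $\Omega\Gamma=D_p^{-1}$. Expanding the product and using $\Omega_{ii}\le3/2$ gives
\[
F_i\Gamma F_i^\top=\Gamma-\frac{\alpha_i(2-\alpha_i\Omega_{ii})}{p_i}\e_i\e_i^\top\preceq\Gamma-\frac{\alpha_i}{2p_i}\e_i\e_i^\top.
\]
Since $v\ge p_i\alpha_i\sigma_i^2$, induction from $\Sigma^0=0$ shows that $\Sigma^t\preceq2\gamma^2v\Gamma$ for all $t$. For $O\in\{\Pi,I-\Pi\}$ we have $O^\top D_pO=D_pO$, and therefore
\[
\E\norm{OU^t}_p^2=\tr(O^\top D_pO\,\Sigma^t)\le2\gamma^2v\tr(O\Omega^{-1}).
\]
The last trace equals $1/\kappa$ for $O=\Pi$. For $O=I-\Pi$ it equals $\sum_{k\ge2}1/(\varphi\lambda_k+\kappa)\le K/\varphi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Cauchy--Schwarz applied to $\sum_i\sqrt{p_i/\beta_i}\cdot\sqrt{p_i\beta_i}\norm{X_i}$ gives $\norm X_1\le\norm X_*$. The bound $m\beta_i\le\chi$ gives $\norm X_*\le\sqrt\chi\norm X_p$. Together they yield $\norm{\Pi X}_*\le\sqrt\chi\norm{\hat x}\le\sqrt\chi\norm X_*$. The first two expectation formulas follow from $\beta_i=\pi_i\alpha_i$ and $\alpha_i\le1$. For the third,
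\[
m\sum_ip_i\beta_i\norm{X_i}\le\Big(m\sum_ip_i\beta_i\Big)^{1/2}\norm X_*\le\sqrt\chi\norm X_*.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Let $D=G^+-G$. By smoothness, every row of $D$ has norm at most $Lp_i\alpha_i\norm{Q_i}$. Expand the quadratic form $\En$, and use $\En(V+V')\le\frac54\En(V)+5\En(V')$:
\[
\En(H^+)-\En(H)\le-p_i\alpha_i\ip{(\Lambda H)_i}{W_i}+\gamma\ip{Z\Lambda H}D_p+\tfrac58p_i\alpha_i^2\Lambda_{ii}\norm{W_i}^2+\tfrac52\gamma^2\ip D{ZD}_p.
\]
Here $\Lambda_{ii}\le1$, and
\begin{align*}
\gamma\ip{Z\Lambda H}D_p&\le\kappa p_i\alpha_i\norm{Q_i}\norm{Z\Lambda H}_1\le\kappa\tau\norm{\Lambda H}_*\,p_i\alpha_i\norm{Q_i},\\
\gamma^2\ip D{ZD}_p&\le\gamma^2\norm D_p^2/\delta\le\kappa^2\tau\,p_i\alpha_i^2\norm{Q_i}^2.
\end{align*}
Multiply by $m$ and take the expectation over $i$ with Lemma~\ref{lem:norm}.
\end{proof}

\section{Proofs for Local Steps and the Lower Bounds}
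\begin{proof}[Proof of Corollary~\ref{cor:local}]
The variant is an instance of the process in Appendix~\ref{app:main} on $2n$ nodes. We mark its parameters with tildes. The private and public nodes of client $i$ both have weight $p_i/2$, and their objectives are $2f_i$ and $0$. The global objective is still $f$, and $\tilde L=2L$. The network matrix is
\[
\tilde\Lambda=\frac12\begin{pmatrix}I&-I\\-I&I+\Lambda\end{pmatrix}.
\]
The matrix $I-\tilde\Lambda$ is stochastic and irreducible, and it satisfies the symmetry condition for these weights.

\head{Activation Parameters.}
The private node is active with probability $p_i(1-\alpha_i/2)$ and has relaxation $\alpha_i/(2-\alpha_i)\le\alpha_i$. The public node is active with probability $p_i\alpha_i/2$, has relaxation $1$, and has no noise. Both therefore have $\tilde\beta=p_i\alpha_i/2\le1/(2q)$. Consequently,
\[
\tilde m\le2(n+q)\le4q,\qquad\tilde\chi\le2,\qquad\tilde v\le\frac{2\sigma^2}{qM}.
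\]
The initial heterogeneity is at most $2\zeta_0^2+\norm{\nabla f(x^0)}^2\le2\zeta_0^2+2L\Delta$.

\head{Network Constants.}
In the eigenbasis of $\Lambda$, the matrix $\tilde\Lambda$ splits into $2\times2$ blocks with trace $1+\lambda_k/2$ and determinant $\lambda_k/4$. For $k=1$ the nonzero eigenvalue is $1$. For $k\ge2$ the inverse of the block has trace $4/\lambda_k+2\le8/\lambda_k$. Hence $1/\tilde\delta\le8/\delta$ and $\tilde K\le1+8K\le10K$.

The squared $*$-norm of a pair $(X,X')$ is $\frac12(\norm X_*^2+\norm{X'}_*^2)$, where the norms on the right are those of the original network with parameter $q$. If $(W,W')$ has weighted mean zero, then $X'=2Z(W+W')$ and $X=X'+2W$ solve $\tilde\Lambda(X,X')=(W,W')$. Thus $\tilde Z$ consists of centering, applying this map, and centering again. Centering has norm at most $1+\sqrt2$ by Lemma~\ref{lem:norm}. It follows that $\tilde\tau\le C(\tau+1)\le C\tau$.

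\head{Finishing the Bound.}
Proposition~\ref{prop:master}(i) now bounds the average of $\E\tilde\G^t$ by the right side of \eqref{eq:main}, with $q$ in place of $n$, plus $CqL\Delta/(\delta T)$. This extra term is absorbed by $q\Delta/(\gamma T)$, because $\gamma L/\delta\le\gamma L\tau\le c_0$. Applying \eqref{eq:anchor} at the mean of all $2n$ nodes gives $\G^t\le6\tilde\G^t$. The tuned bound follows from \eqref{eq:tune}. Finally, an iteration broadcasts two vectors with probability $\sum_ip_i\alpha_i/2\le1/(2(s+1))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\varepsilon=1-p_1=(n-1)/(4T)$, so that $n/(8T)\le\varepsilon\le1/4$. In (a) and (b), all clients have $f_i(x)=hx^2/2$ for some $0<h\le L$. The mean $\mu^t=\E X^t$ then satisfies
\[
\mu^{t+1}=F\mu^t,\qquad F=I-D_p(\Lambda+\gamma hI).
\]
If $\gamma h\le1/2$, then $F$ has nonnegative entries, $F_{11}\ge1-\varepsilon-\gamma h$, and $F_{ii}\ge1-3/(8T)$ for $i\ge2$. In that case, for $x^0>0$, we have $\mu^t\ge0$, and Bernoulli's inequality gives
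\begin{equation}\label{eq:stuck}
\mu_i^t\ge x^0/2\qquad(i\ge2,\ t\le T).
\end{equation}

\head{Part (a).}
Take $h=L$ and $x^0=\sqrt{2\Delta/L}$, with no noise. By \eqref{eq:stuck}, $\E\bar x^t\ge x^0/4$. Jensen's inequality gives $\E|f'(\bar x^t)|^2\ge L\Delta/8$.

\head{Part (b).}
First take $h=\min\{L,\varepsilon/\gamma\}$ and $x^0=\sqrt{2\Delta/h}$, with no noise. Since $\gamma h\le\varepsilon\le2\omega\varepsilon$, \eqref{eq:stuck} gives
\[
\mu_1^{t+1}\ge(1-3p_1\omega\varepsilon)\mu_1^t+p_1\omega\varepsilon x^0/2.
\]
By induction, $\mu_1^t\ge x^0/6$. Hence $\E\hat x^t\ge x^0/6$ and
\begin{equation}\label{eq:low1}
\E|f'(\hat x^t)|^2\ge\tfrac1{18}\min\{L\Delta,\varepsilon\Delta/\gamma\}.
\end{equation}
This proves the claim when $\gamma L<\varepsilon$.

Now let $\gamma L\ge\varepsilon$. As a second instance, take $h=L$ and $x^0=0$, and add independent Gaussian noise of variance $\sigma^2$ to each sample gradient. Given the activations, $\hat x^t$ is a linear combination of independent noise terms. The coefficient of $\eta^{t-1-k}$ has mean $-\gamma p^\top F^k\e_1$, conditionally on $i_{t-1-k}=1$. Jensen's inequality therefore gives
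\[
\E|f'(\hat x^t)|^2\ge\frac{\gamma^2L^2\sigma^2}M\,p_1\sum_{k=0}^{t-1}(p^\top F^k\e_1)^2.
\]
If $\gamma L>1/2$, the term $k=0$ shows that the sum is at least $p_1^2\ge p_1^2/(32\gamma L)$. If $\gamma L\le1/2$, then $p^\top F^k\e_1\ge p_1(1-2\gamma L)^k\ge p_1/2$ for $k\le1/(4\gamma L)$. Since $t\ge T/2\ge1/(8\gamma L)$, the sum contains at least $1/(8\gamma L)$ such terms. It is again at least $p_1^2/(32\gamma L)$. Using $p_1\ge3/4$, we obtain in both cases
\begin{equation}\label{eq:low2}
\E|f'(\hat x^t)|^2\ge\frac{\gamma L\sigma^2}{80M}.
\end{equation}
The larger of the bounds \eqref{eq:low1} and \eqref{eq:low2} is at least their geometric mean, which is
\[
\sqrt{\frac{\varepsilon L\Delta\sigma^2}{1440M}}\ge\frac1{108}\sqrt{\frac{nL\Delta\sigma^2}{MT}}.
\]

\head{Part (c).}
Let $x^0=0$, $f_i(x)=Lx^2/2$ for $i<n$, and $f_n(x)=Lx^2/2\pm zx$, where $p_n^2z^2=\min\{2L\Delta,p_n\zeta_0^2\}$. For either sign, the initial gap is $p_n^2z^2/(2L)\le\Delta$, and the heterogeneity is at most $p_nz^2\le\zeta_0^2$. With probability at least $3/4$, client $n$ is never active. On this event, the law of the output does not depend on the sign. Since $f'(x)=Lx\pm p_nz$, the error averaged over the two signs is at least
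\[
\tfrac34p_n^2z^2\ge\min\{L\Delta,\zeta_0^2/(8T)\}.
\]
One of the two signs attains this bound.
\end{proof}

\end{document}
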